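# The Worst-Case Failure Probability per Node of Random Linear Network Coding, to Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the topology of a network is unknown, random linear network coding must be judged from a few parameters, such as the numbers of nodes and sinks. We consider acyclic single-source networks with $l$ sinks in which every non-sink node codes at random over a field of size $q$. The known bounds guarantee a success probability of $1-la$ per node, where $a\approx1/q$. Independent sinks would give $(1-a)^l$. We construct networks showing that the latter value cannot be guaranteed, over any field, once $l\ge28$. For $q\ge24l$, we prove that the worst case over all networks and all rates is $(1-a)^l-c_lq^{-2}+O(l^3q^{-3})$, where $c_l\sim\frac{\sqrt2}{3}l^{3/2}$. The known bounds have $\binom l2$ in place of $c_l$. We also confirm, outside degenerate cases, the guess of Guang and Fu that three of their bounds are not tight, and we find the exact worst case for two sinks.

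## I. Introduction

Coding at intermediate nodes achieves the multicast capacity of a network [1], and linear codes suffice [2]. Koetter and Médard [3] expressed decodability through determinants in the coding coefficients. Ho *et al.* [4] chose these coefficients at random and bounded the failure probability by the number of randomly coded channels. Geil *et al.* [5] refined that bound using the determinants themselves. Balli *et al.* [6], and then Guang and Fu [7], obtained bounds that count nodes instead of channels. These are optimal to first order in the reciprocal of the field size [7]. This paper asks how much room remains beyond the first order.

A network is a finite acyclic directed multigraph with a source $s$, a set $T$ of $l$ sinks, and a set $J$ of internal nodes. Sinks have no outgoing channels. Each channel carries one symbol of a field $\mathcal F$ of size $q$. The rate is $w\ge1$, and every sink is reached from $s$ by $w$ channel-disjoint paths.

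The set $In(s)$ consists of $w$ imaginary channels whose global encoding kernels form the standard basis of $\mathcal F^w$. *Every* node $v\in J\cup\{s\}$ independently chooses a uniform matrix $K_v=(k_{e',e})$ with rows indexed by $In(v)$ and columns by $Out(v)$. The kernel of $e\in Out(v)$ is $f_e=\sum_{e'}k_{e',e}f_{e'}$. A sink $t$ decodes if $F_t=(f_e:e\in In(t))$ has rank $w$. We write $P_e$ for the probability that some sink does not decode. Put
$$a_w=1-\prod_{h=1}^w(1-q^{-h}),\qquad a=\lim_{w\to\infty}a_w,$$
so that $1/q\le a_w\le a\le1/(q-1)$.

Choose $w$ channel-disjoint paths to each sink $t$, and let $r_t$ be the number of internal nodes on them. Suppose that $\sum_tr_t\le n=lb+u$ with $0\le u<l$. For $la_w<1$, Theorems 5 and 8 of [7] state that
$$P_e\le1-(1-a_w)^l(1-la_w)^b(1-ua_w),\tag{1}$$
$$P_e\le1-(1-a_w)^l(1-la_w)^{|J|}.\tag{2}$$
Remark 7 of [7] guesses that (1) and two of its special cases are not tight. The natural improvement would replace each factor $1-la_w$ by $(1-a_w)^l$. The following quantity measures what is possible.

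**Definition 1.** The *optimal per-node factor* is
$$\rho(l,q)=\inf\,(1-P_e)^{1/(|J|+1)},$$
taken over all networks with $l$ sinks and all admissible rates. It is the largest $\rho$ for which $P_e\le1-\rho^{|J|+1}$ always holds.

For $la<1$, bound (2) gives
$$\rho(l,q)\ge1-la=(1-a)^l-\binom l2q^{-2}+O(l^3q^{-3}).$$
All implied constants in this paper are absolute. Our main result identifies the true second-order term.

**Theorem 1.** *There are integers $c_l=\frac{\sqrt2}{3}l^{3/2}+O(l^{4/3})$, depending only on $l$, such that for all $q\ge24l$,*
$$\rho(l,q)=(1-a)^l-c_lq^{-2}+O(l^3q^{-3}).$$

Section II settles the guess in [7]. Section III studies a problem about the minors of one random matrix. Section IV shows that no network, however large, is worse per node than this problem, up to the stated error. Section V constructs networks that are as bad.

## II. Failure Probability for Networks over an Arbitrary Field

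Put $g(0)=1$ and $g(j)=(1-a_w)(1-(j-1)a_w)$ for $j\ge1$.

**Theorem 2.** *If $(l-1)a_w<1$ and $\sum_tr_t\le n=lb+u$ with $0\le u<l$, then*
$$P_e\le1-(1-a_w)^l\,g(l)^b\,g(u).$$

The proof uses the cuts of paths from [6], [7], with the union bound sharpened in the manner of Hunter [11]. It rests on a correlation inequality.

**Lemma 3.** *Let the $f_e$ be independent uniform vectors in a finite $\mathcal F$-space $\mathcal L$. For $i=1,2$, fix a subspace $\mathcal L_i$ and a finite index set $O_i$. Let $\Gamma_i$ be the event that $(f_e)_{e\in O_i}$ is linearly independent modulo $\mathcal L_i$. Then $\Pr(\Gamma_1\cap\Gamma_2)\ge\Pr(\Gamma_1)\Pr(\Gamma_2)$.*

*Proof.* Reveal the vectors one at a time. While $\Gamma_i$ has not failed, the next vector indexed by $O_i$ must avoid a subspace whose codimension $h_i$ is not random. Two such subspaces meet in codimension at most $h_1+h_2$. So a vector indexed by both sets avoids both subspaces with probability at least $(1-q^{-h_1})(1-q^{-h_2})$. Multiply over all steps. ∎

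*Proof of Theorem 2.* Visit the non-sink nodes in topological order. The cut of a sink $t$ starts as $In(s)$. When $v$ is visited, the channels of the cut that enter $v$ are replaced by their successors on the paths, which form a set $O_t\subseteq Out(v)$.

Condition on the earlier coefficients, and suppose that the kernels on every cut form a basis. The kernels on $Out(v)$ are independent and uniform in the span $\mathcal L$ of those on $In(v)$. Let $\mathcal L_t$ be the intersection of $\mathcal L$ with the span of the kernels that stay in the cut of $t$. It has codimension $|O_t|$ in $\mathcal L$. The cut remains a basis exactly when $(f_e)_{e\in O_t}$ is independent modulo $\mathcal L_t$. This event $\Gamma_t$ has probability at least $1-a_w$.

If $v$ is the last non-sink node on the paths of $t$, then $O_t\subseteq In(t)$, so $\Gamma_t$ is independent of the other events at $v$. Each sink contributes one such factor.

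Let $j_v$ be the number of remaining sinks with $O_t\ne\emptyset$. Given the event of one of them, each of the others fails with probability at most $a_w$, by Lemma 3. Hence
$$1-P_e\ge(1-a_w)^l\prod_vg(j_v),\qquad j_v\le l,\qquad\sum_vj_v=\sum_tr_t.$$
The ratios $g(j+1)/g(j)$, for $0\le j<l$, lie in $(0,1]$ and are nonincreasing. The product is therefore at least $g(l)^bg(u)$. ∎

**Remark 4.** For $j\ge1$ we have $g(j)=1-ja_w+(j-1)a_w^2$. Thus no network attains (1) when $l\ge2$, $n\ge2$ and $la_w<1$, as guessed in [7].

For $l=2$, Theorem 2 reads $P_e\le1-(1-a_w)^{n+2}$, for every field and rate. Equality holds for two of the plait networks of [7], that is, chains with $w$ parallel channels per hop, which share only the source and have $n$ internal nodes in total.

## III. Failure Probability at a Single Node

**Definition 2.** Let $\theta_l$ be the infimum of the probability that $l$ prescribed distinct nonempty minors of a uniform matrix over $\mathcal F$ are all nonzero. The infimum is over all matrix sizes and all choices of minors. Put $\theta_0=1$.

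Appending $j$ large minors on new, disjoint rows and columns shows that
$$\theta_l\le(1-a)^j\theta_{l-j}\qquad(0\le j\le l).\tag{3}$$
In particular, any list of at most $l$ minors is entirely nonzero with probability at least $\theta_l$.

Prescribing *all* minors amounts to counting MDS codes. Kaipa [8] obtained an asymptotic expansion for that count, and Poisson limits are proved in [9], [10]. Here we need arbitrary families, an error term independent of the matrix size, and the worst family.

Let $\mathcal B$ be a family of $d$-subsets of a finite set, with $d\ge2$. The distance between $B$ and $B'$ is $|B\setminus B'|$, and sets at distance one are *adjacent*. Each $(d-1)$-set determines a *clique*, consisting of the members containing it. Each $(d+1)$-set also determines a clique, consisting of the members contained in it. Define
$$\chi(\mathcal B)=\#\{\text{adjacent pairs}\}-\sum(|Q|-1),$$
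where the sum is over all $(d\pm1)$-sets whose clique $Q$ is nonempty. Let $c_l$ be the maximum of $\chi(\mathcal B)$ over all $d$ and all families with $l+1$ members.

**Theorem 5.** *We have $\theta_l=(1-a)^l-c_lq^{-2}+O(l^3q^{-3})$ and $c_l=\frac{\sqrt2}{3}l^{3/2}+O(l^{4/3})$.*

Two lemmas are needed. For $B\in\mathcal B$, let $H_B$ be the bipartite graph, without isolated vertices, that has an edge $xy$ whenever $x\in B$, $y\notin B$ and $B-x+y\in\mathcal B$. Its vertices $z$ correspond to the cliques through $B$ with at least two members, and such a clique has $\deg z+1$ members. Hence
$$\chi(\mathcal B)-\chi(\mathcal B\setminus\{B\})=|E(H_B)|-|V(H_B)|,\tag{4}$$
$$\chi(\mathcal B)=\sum_{B\in\mathcal B}\Big(\frac{|E(H_B)|}2-\sum_{z\in V(H_B)}\frac{\deg z}{\deg z+1}\Big).\tag{5}$$

**Lemma 6.** *Let $|\mathcal B|=L$, and let $X$ be a uniform matrix with $d$ rows and with columns indexed by the ground set. All the submatrices $X_B$, $B\in\mathcal B$, are invertible with probability*
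$$(1-a)^L-\chi(\mathcal B)q^{-2}+O(L^3q^{-3}).$$

*Proof.* Fix $B$. The event that $X_B$ and some other $X_{B'}$ are singular is the union of the following $L-1-|E(H_B)|+|V(H_B)|$ events:

- *Far events:* $X_B$ and $X_{B'}$ are singular, for a member $B'$ at distance at least two from $B$.
- *Clique events:* $\operatorname{Rank}X_{B-x}<d-1$ for a vertex $x\in B$ of $H_B$, or $\operatorname{Rank}X_{B+y}<d$ for a vertex $y\notin B$ of $H_B$.

Each has probability $q^{-2}+O(q^{-3})$. For clique events this follows from the product formula for full rank. For far events, Lemma 3 gives the lower bound $a_d^2\ge q^{-2}$. For the upper bound, sum over pairs of hyperplanes of $\mathcal F^d$ containing the columns of $B$ and of $B'$. Distinct hyperplanes contribute at most $(q-1)^{-2}$, and equal ones contribute $O(q^{d-1}q^{-d-2})$.

We claim that any two of the events occur together with probability $O(q^{-3})$. If one is a far event, then three distinct members are singular. Their intersection has at most $d-2$ elements and their union has at least $d+2$. Sum over the triples of normal lines of hyperplanes containing their columns:

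| Normal lines | Number of triples | Probability at most |
|---|---|---|
| independent | $O(q^{3d-3})$ | $q^{-3d}$ |
| distinct and coplanar | $O(q^{2d-1})$ | $q^{-3d+(d-2)}$ |
| exactly two equal | $O(q^{2d-2})$ | $q^{-2d-1}$ |
| all equal | $O(q^{d-1})$ | $q^{-d-2}$ |

Every row contributes $O(q^{-3})$.

Now take two clique events. Both force $X_B$ to be singular. Its rank is at most $d-2$ with probability $O(q^{-4})$, and is $d-1$ with probability $O(q^{-1})$. In the latter case, the linear relation among its columns is a uniform projective point. A clique event says either that a given coordinate of this point vanishes or that a given further column lies in the span of $X_B$. Two such events have conditional probability at most $q^{-2}$. This proves the claim.

By the Bonferroni inequalities and $a_d=a+O(q^{-3})$, the probability that $B$ is the only singular member is
$$a-\big(L-1-|E(H_B)|+|V(H_B)|\big)q^{-2}+O(L^2q^{-3}).$$
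Add the members one at a time and use (4). No member is singular with probability
$$1-La+\Big(\binom L2-\chi(\mathcal B)\Big)q^{-2}+O(L^3q^{-3}),$$
which is the stated expression. ∎

**Lemma 7.** *If $|\mathcal B|=L$, then $\chi(\mathcal B)\le\frac{\sqrt2}{3}L^{3/2}+20L^{4/3}$.*

*Proof.* We may assume that the ground set has at least $d+2$ elements. Put $\tau=L^{1/3}$.

Suppose that, for some $B$, some $x\in B$ and some $y\notin B$, fewer than $\tau$ edges of $H_B$ avoid both $x$ and $y$. The edges meeting $\{x,y\}$ form a forest, so by (4), deleting $B$ lowers $\chi$ by at most $\tau$. Perform such deletions as long as possible, at total cost at most $L^{4/3}$. We now work in the remaining family.

Every member $B$ is an end of at least $\tau^2$ geodesics of length two. Indeed, step to $B'=B-x+y$, and then use an edge of $H_{B'}$ avoiding $y$ and $x$.

Choose two elements of $B$ and two outside it, called *central*, so as to minimize the number $e_B$ of edges of $H_B$ avoiding all four. A geodesic $B'',B',B$ extends to one of length three along every edge of $H_B$ that avoids $B\triangle B''$, hence in at least $e_B$ ways. Two sets at distance three are joined by at most $36$ geodesics. Thus $\tau^2\sum_Be_B\le36L^2$, that is,
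$$\sum_Be_B\le36L^{4/3}.$$

Remove these $e_B$ edges from $H_B$. This lowers the summand of $B$ in (5) by at most $e_B/2$. Every noncentral vertex now has degree at most two. Together with its edges, it contributes $1/3$ if its degree is two, and $0$ otherwise. A central vertex with $j\le2$ central neighbours has $\deg/(\deg+1)\ge j/4$, and these terms cancel the contribution of the edges between central vertices. So the original summand is at most $e_B/2+k_B/3$, where $k_B$ counts the noncentral vertices now of degree two.

Any two of these $k_B$ vertices give at least two pairs of disjoint edges of $H_B$. Each such pair gives two neighbours of $B$ at distance two from each other. Two sets at distance two have at most four common neighbours, so
$$\sum_Bk_B(k_B-1)\le4\binom L2\le2L^2.$$
By the Cauchy–Schwarz inequality, $\sum_Bk_B\le\sqrt2L^{3/2}+L$. The original family therefore has $\chi\le L^{4/3}+18L^{4/3}+(\sqrt2L^{3/2}+L)/3$. ∎

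*Proof of Theorem 5.* Let $K$ have $d\ge2$ rows, adding an unused row if necessary. Up to sign, its nonempty minors are the maximal minors of $[I\mid K]$ other than the one on the identity columns $B_0$. So choices of $l$ minors correspond to families of $l+1$ sets containing $B_0$.

Given that $X_{B_0}$ is invertible, $X_{B_0}^{-1}X$ is distributed as $[I\mid K]$. Divide the estimate of Lemma 6 by $1-a_d$, use $|\chi|\le\binom{l+1}2$, and take the infimum. This proves the first assertion.

Lemma 7 gives the upper bound on $c_l$. For the lower bound, let $\mathcal B$ be the edge set of a simple graph with $l+1$ edges, $\nu$ non-isolated vertices and $\nu'$ triangles. The stars contribute $2(l+1)-\nu$ to $\sum(|Q|-1)$. The triples of vertices contribute the number of adjacent pairs minus $\nu'$. Hence $\chi=\nu'-2(l+1)+\nu$. A graph containing the largest possible complete subgraph gives $c_l\ge\frac{\sqrt2}3l^{3/2}-O(l)$. ∎

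## IV. Failure Probability for Networks over a Large Field

**Theorem 8.** *If $q\ge24l$, then every network with $l$ sinks satisfies, at every admissible rate,*
$$P_e\le1-\Big(\theta_l\exp(-2304\,l^3/q^3)\Big)^{|J|+1}.$$

As in deterministic matrix completion [12], we substitute values for the coefficients while keeping the sinks' determinants nonzero. The difficulty is that, after some substitutions, the condition imposed on a node need not be a minor of its matrix. We show that such conditions are few, compared with a set of nodes at which the risk of failure is unusually small.

In the next two lemmas, $\mathbb K$ is any field containing $\mathcal F$. We use the following fact repeatedly.

(∗) If a finite $\mathcal F$-space $U$ spans a $\mathbb K$-space $\mathcal V$, then a uniform element of $U$ lies in a given $\mathbb K$-subspace of codimension $h$ with probability at most $q^{-h}$.

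This holds because the image of $U$ spans the quotient, and so has $\mathcal F$-dimension at least $h$.

**Lemma 9.** *Let $q\ge3$ and let $K$ be a $d\times d'$ matrix of indeterminates. Let $p(K)=\det(C+C'KC'')$ be a nonzero polynomial, where $C,C',C''$ are matrices over $\mathbb K$.*

1. *We have $p=c\det([I\mid K]M)$ for some $c\in\mathbb K^*$ and some $(d+d')\times d$ matrix $M$ of rank $d$ over $\mathbb K$. In particular, $p$ is a linear combination of minors of $K$, the empty minor included.*
2. *A uniform matrix over $\mathcal F$ is a zero of $p$ with probability at most $1/(q-2)$.*
3. *If $p$ is not a $\mathbb K$-multiple of a polynomial over $\mathcal F$, this probability is at most $3/(q(q-2))$.*

*Proof.* Write
$$p=\det\begin{pmatrix}I&KC''\\-C'&C\end{pmatrix}.$$
The lower block row has full row rank. Column operations over $\mathbb K$ turn it into $(0\mid I)$, which gives part 1.

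Let $X$ be a uniform $d\times(d+d')$ matrix over $\mathcal F$. Its first $d$ columns are independent with probability at least $(q-2)/(q-1)$. Given this, its row space is that of $[I\mid K]$ with $K$ uniform. Hence
$$\Pr(p(K)=0)\le\frac{q-1}{q-2}\Pr(\det XM=0).$$
Applying (∗) to the rows gives $\Pr(\det XM=0)\le\sum_{h\ge1}q^{-h}$, and part 2 follows.

In part 3, the column space of $M$ has no basis over $\mathcal F$. So its vectors with entries in $\mathcal F$ form an $\mathcal F$-space $\Phi$ of dimension at most $d-1$. If $\det XM=0$, one of three things happens.

- The first $d-1$ rows of $XM$ are dependent. This has probability at most $\sum_{h\ge2}q^{-h}$.
- $X$ annihilates a nonzero vector of $\Phi$. This has probability at most $q^{d-1}q^{-d}/(q-1)$.
- The first $d-1$ rows of $X$ annihilate exactly one line of the column space, this line is not spanned by a vector over $\mathcal F$, and the last row annihilates it too. The entries of a generator span at least two dimensions over $\mathcal F$, so this has probability at most $q^{-2}$.

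The total is at most $3/(q(q-1))$. ∎

The next lemma says that a random determinant seldom splits into many factors other than monomials. The link between factors of a determinant and block triangular form is classical; see [14].

**Lemma 10.** *Let $q\ge24$ and let $D$ be a finite set. For $e\in D$, fix $b_e\in\mathbb K^D$, and let the $x_e$ be independent and uniform in a finite $\mathcal F$-subspace $U$ of $\mathbb K^D$. Put*
$$\Delta(\lambda)=\det(b_e+\lambda_ex_e)_{e\in D}.$$
*Call $e$ undecided if $\Delta$ has monomials both with and without $\lambda_e$. Call $e,f$ separated if $\Delta=\Delta_1\Delta_2$, with $\Delta_1$ free of $\lambda_f$ and $\Delta_2$ free of $\lambda_e$. Let $Z$ be the largest number of pairwise separated undecided indices, with $Z=0$ if $\Delta=0$. Then $\mathbb EZ\le2$.*

*Proof.* Take spans over $\mathbb K(\lambda)$. Let $\mathcal V$ be the span of $U$. For $A\subseteq D$ put
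$$\mathcal L_A=\langle b_e:e\in A\rangle,\qquad\mathcal W_A=\langle b_e,x_e:e\in A\rangle,$$
$$\alpha(A)=\dim\mathcal L_A,\qquad\beta(A)=\dim(\mathcal V+\mathcal L_A)-|A|.$$
We may assume $\beta(D)=0$, since otherwise $\Delta$ always vanishes.

Call $A$ *tight* if $\dim\mathcal W_A\le|A|$. Call it *reduced* if $b_e\notin\mathcal L_A$ for all $e\notin A$, and $b_e\in\mathcal V+\mathcal L_{A-e}$ for all $e\in A$. Being reduced is not a random property.

*Step 1: there are at least $Z-1$ reduced tight sets with $\alpha,\beta\ge1$.*

Suppose $\Delta\ne0$. Then the vectors $y_e=b_e+\lambda_ex_e$ form a basis. Write $x_e=\sum_fR_{ef}y_f$. Cramer's rule and differentiation of the inverse matrix give
$$R_{ee}=\frac1\Delta\frac{\partial\Delta}{\partial\lambda_e},\qquad\frac{\partial R_{ee'}}{\partial\lambda_f}=-R_{ef}R_{fe'}.$$
Write $e\to f$ if $R_{ef}\ne0$. The second identity shows that this relation is transitive. If $e,f$ are separated, then $R_{ee}$ is free of $\lambda_f$, so $e\to f$ and $f\to e$ cannot both hold.

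For undecided $e$, the $y_e$-coordinates of $x_e$ and $b_e$ are $R_{ee}$ and $1-\lambda_eR_{ee}$, and both are nonzero. For tight $A$ we have $\mathcal W_A=\langle y_f:f\in A\rangle$. Therefore
$$x_e,\ b_e\notin\mathcal W_A\quad\text{if $A$ is tight and $e\notin A$ is undecided.}\tag{6}$$

Order $Z$ pairwise separated undecided indices $e_1,\dots,e_Z$ so that $e_i\not\to e_j$ for $i<j$. For $1\le j<Z$, let
$$A=\{f:e_i\to f\text{ for some }i\le j\}.$$
This set is closed under $\to$, so it is tight. Among $e_1,\dots,e_Z$ it contains exactly $e_1,\dots,e_j$.

Suppose $e\in A$ and $b_e\notin\mathcal V+\mathcal L_{A-e}$. Then $\dim(\mathcal W_{A-e}+\langle x_e\rangle)\le|A|-1$. So $A-e$ is tight and $x_e\in\mathcal W_{A-e}$, and by (6) the index $e$ is not undecided. Remove such indices for as long as possible. Then add every $e\notin A$ with $b_e\in\mathcal L_A$. This preserves tightness, and by (6) it adds no undecided index.

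The resulting set is reduced and tight. It has $\alpha\ge1$ because $b_{e_1}\ne0$, and $\beta\ge1$ because $x_{e_Z}\notin\mathcal W_A$. Different values of $j$ give different sets.

*Step 2: at most $2^{\alpha+\beta}$ reduced sets have given values $\alpha,\beta$.*

Scan $D$ in a fixed order, accepting the indices in the set and rejecting the others. Let $A^-$ consist of the accepted indices, and $A^+$ of those not yet rejected. The next index $e$ must be accepted if $b_e\in\mathcal L_{A^-}$, and must be rejected if $b_e\notin\mathcal V+\mathcal L_{A^+-e}$. These forced steps change neither $\alpha(A^-)$ nor $\beta(A^+)$.

At any other step, acceptance raises $\alpha(A^-)$ by one, and rejection raises $\beta(A^+)$ by one. Both quantities start at zero. So the set is determined by $\alpha+\beta$ binary choices.

*Step 3: a fixed set $A$ with $\alpha,\beta\ge1$ is tight with probability at most $2^\alpha q^{-\alpha\beta}$.*

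Reveal the images of the $x_e$, $e\in A$, in $(\mathcal V+\mathcal L_A)/\mathcal L_A$. This space has dimension $|A|+\beta-\alpha$, and tightness requires the images to have rank at most $|A|-\alpha$. So at least $\alpha$ images lie in the span of their predecessors, each time in codimension at least $\beta$. The codimensions at the first $\alpha$ such steps determine the positions of those steps. By (∗), the probability is at most $(\sum_{h\ge\beta}q^{-h})^\alpha$.

Combining the three steps,
$$\mathbb EZ\le1+\sum_{\alpha,\beta\ge1}2^{2\alpha+\beta}q^{-\alpha\beta}\le1+\sum_{\alpha,\beta\ge1}3^{-(\alpha+\beta-1)}<2.\qquad∎$$

*Proof of Theorem 8.* Regard the entries of every $K_v$ as indeterminates. Give each sink an $|In(t)|\times w$ matrix $K_t$ of further indeterminates, which are never assigned values. Put $p_t=\det(F_tK_t)$. Routing along disjoint paths shows that $p_t\ne0$.

A path visits a node at most once. So $p_t$ has the form in Lemma 9 as a function of any one $K_v$, or of any set of its rows or columns. Here $\mathbb K$ is the field of rational functions in the other unassigned variables.

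For $\Sigma\subseteq J\cup\{s\}$, call an assignment of the matrices $(K_u)_{u\in\Sigma}$ *alive* if it leaves every $p_t$ nonzero. We keep writing $p_t$ for the specialized polynomial. Let $S(\Sigma)$ be the probability that a uniform assignment is alive, and let $\mathbb E_\Sigma$ denote the average over alive assignments. Then $S(\emptyset)=1$ and $S(J\cup\{s\})=1-P_e$.

Given an alive assignment, call a non-sink node $v\notin\Sigma$ *isolated for $t$* if $p_t=\phi\psi$, where $\phi$ involves only $K_v$ and $\psi$ does not involve $K_v$. Call it *pure for $t$* if $\phi$ can be taken to be a minor of $K_v$, possibly empty. Set
$$\gamma=1-\frac l{q-2}\ge\frac12,\qquad\varepsilon=\frac{8l}{q^2},\qquad\delta=\frac{288\,l^2}q\le\frac q2.$$
The union bound gives $\theta_{l-j}\ge\gamma$. Together with (3), this yields, for $0\le j\le l$,
$$\theta_{l-j}-\frac j{q-2}\ge\theta_{l-j}\Big(1-\frac j{q-l-2}\Big)\ge\theta_l\exp\Big(\frac jq-\frac j{q-2l-2}\Big)\ge\theta_l\exp(-\varepsilon j).\tag{7}$$
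In particular, $\gamma\ge\theta_l\exp(-\varepsilon l)$.

*Step 1: choosing $\Sigma$.*

Start from $\Sigma=\emptyset$. Add a non-sink node $v$ whenever the number of sinks for which $v$ is not isolated has $\mathbb E_\Sigma$-average at least $\delta$. This procedure is deterministic. By Lemma 9, each addition satisfies
$$\frac{S(\Sigma+v)}{S(\Sigma)}\ge\gamma+\delta\,\frac{q-3}{q(q-2)}\ge\gamma\exp\Big(\frac\delta{4q}\Big)\ge\theta_l\exp(8l\varepsilon).$$
So when no further node can be added,
$$S(\Sigma)\ge\theta_l^{|\Sigma|}\exp(8l\varepsilon|\Sigma|).\tag{8}$$

*Step 2: counting impure pairs.*

For an alive assignment on this final $\Sigma$, let $j_v$ be the number of sinks for which $v$ is not pure. We claim that, summing over the non-sink nodes outside $\Sigma$,
$$\mathbb E_\Sigma\sum_vj_v\le\delta(|J|+1)+8l|\Sigma|.\tag{9}$$
By the stopping rule, the pairs $(v,t)$ with $v$ not isolated for $t$ contribute at most the first term. It remains to count the pairs that are isolated but not pure.

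Insert a gain $\lambda_e$ on a channel $e$. For a real channel, this is the same as multiplying column $e$ at its tail by $\lambda_e$, and also the same as multiplying row $e$ at its head by $\lambda_e$. Call $e$ *undecided for $t$* if $p_t$ then has monomials both with and without $\lambda_e$. A gain on an imaginary channel just multiplies $p_t$, so such a channel is never undecided.

Let $v$ be isolated but not pure for $t$. By Lemma 9, $\phi$ is a combination of at least two minors. Hence some row or column $e$ of $K_v$ occurs in some but not all monomials of $\phi$. The gain turns $\phi$ into $\phi_0+\lambda_e\phi_1$, where $\phi_0$ and $\phi_1$ are nonzero and share no monomial. So $e$ is undecided.

The other end of $e$ lies in $\Sigma$. Otherwise the gain could be applied at that end, changing only $\psi$. Then $\phi_1/\phi$ would be free of $K_v$ and hence constant, which is impossible.

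Now fix $t$, a node $u\in\Sigma$, and an alive assignment on $\Sigma-u$. Let $K_u$ be uniform. Let $D$ be the set of real channels entering $u$ from outside $\Sigma$, and condition on the rows of $K_u$ not indexed by $D$. Unless $p_t$ has already vanished, part 1 of Lemma 9 applies to the remaining rows. With gains on $D$, it gives
$$p_t=c\det(b_e+\lambda_ex_e)_{e\in D},$$
where $x_e$ is row $e$ of $K_u$ times a fixed matrix. This is the setting of Lemma 10.

Applying the gains at the tails shows that channels from different isolated nodes are separated. So the number of isolated nodes sending an undecided channel to $u$ has expectation at most $2$, counting zero when $p_t$ vanishes. The assignment stays alive with probability at least $\gamma\ge1/2$, by Lemma 9. The $\mathbb E_\Sigma$-average of this number is therefore at most $4$.

By transposition, the same bound holds for channels leaving $u$. Summing over $u$ and $t$ proves (9).

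*Step 3: the remaining nodes.*

Given an alive assignment on $\Sigma$, assign the remaining non-sink matrices one at a time. If $v$ is pure for $t$, it stays pure until it is assigned. By Definition 2, Lemma 9 and (7), the assignment stays alive at $v$ with probability at least
$$\theta_{l-j_v}-\frac{j_v}{q-2}\ge\theta_l\exp(-\varepsilon j_v).$$
Jensen's inequality, (8) and (9) now give
$$1-P_e\ge S(\Sigma)\,\theta_l^{|J|+1-|\Sigma|}\exp\Big(-\varepsilon\,\mathbb E_\Sigma\sum_vj_v\Big)\ge\big(\theta_l\exp(-\varepsilon\delta)\big)^{|J|+1}.$$
Since $\varepsilon\delta=2304\,l^3/q^3$, the theorem follows. ∎

## V. Lower Bounds on the Failure Probability

We now construct networks in which all but boundedly many nodes must satisfy the same prescribed list of minor conditions.

**Theorem 11.** *Suppose that $l$ given minors of a uniform $d\times d'$ matrix over $\mathcal F$ are all nonzero with probability $\pi$. For every $k\ge1$, there is a network with $l$ sinks, rate $dk$ and $k+d+d'$ internal nodes for which*
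$$P_e\ge1-\pi^k.$$
*Consequently, $\rho(l,q)\le\theta_l$ for all $l$ and $q$.*

*Proof.* Let minor $t$ have row set $I_t$ and column set $O_t$. The internal nodes are feeders $x_1,\dots,x_d$, hubs $h_1,\dots,h_k$ and relays $y_1,\dots,y_{d'}$. The channels are:

- $k$ from $s$ to each feeder;
- one from each feeder to each hub;
- one from each hub to each relay;
- for each sink $t$, $k$ from each $x_i$ with $i\notin I_t$, and $k$ from each $y_j$ with $j\in O_t$.

Fix $t$ and match $I_t$ with $O_t$. Each $i\notin I_t$ gives $k$ paths $s\to x_i\to t$. Each matched pair $(i,j)$ gives $k$ paths $s\to x_i\to h\to y_j\to t$, one through each hub. These $w=dk$ paths are channel-disjoint.

Consider the channels from $s$ to the feeders outside $I_t$, together with those from the feeders in $I_t$ to the hubs. There are $w$ of them, and their symbols determine everything that $t$ receives. If $t$ decodes, the map from messages to these $w$ symbols is therefore a bijection.

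Suppose that $t$ decodes but minor $t$ of $K_h$ vanishes at some hub $h$. Take $z\ne0$ with $zK_h[I_t,O_t]=0$. Some nonzero message puts $z$ on the channels from the feeders in $I_t$ to $h$, and zero on the rest of the $w$ channels. For this message, $t$ receives only zeros, a contradiction.

So success requires all $l$ minors to be nonzero at each of the $k$ independent hubs. This gives $1-P_e\le\pi^k$. Let $k\to\infty$ and take the infimum over the minors. ∎

*Proof of Theorem 1.* For $q\ge24l$, Theorems 8 and 11 give
$$\theta_l\exp(-2304\,l^3/q^3)\le\rho(l,q)\le\theta_l.$$
Now apply Theorem 5. ∎

One choice of minors gives an explicit bound over every field. It is the pairwise independence condition of the rate-two combination network, familiar from lower bounds on the alphabet size [13]. Theorem 11 imposes this condition at arbitrarily many nodes without adding sinks.

**Corollary 12.** *Let $N\ge8$ and $l\ge\binom N2$. For every prime power $q$,*
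$$\rho(l,q)\le(1-a)^l\exp\Big(-\frac{N(N-2)(N-7)}{6q^2}\Big).$$

*Proof.* By (3) and Theorem 11, it suffices to bound $\theta_l$ for $l=\binom N2$. Take all $2\times2$ minors of a $2\times N$ matrix. If $N>q+1$, then $\pi=0$. Otherwise
$$\pi=(1-1/q)^N\prod_{j=-1}^{N-2}(1-j/q).$$
Let $\sigma(r)$ be the sum of the divisors of $r$, and put $A_r=N+(-1)^r+\sum_{j=1}^{N-2}j^r$. Expanding the logarithms gives
$$\ln\frac{(1-a)^l}\pi=\sum_{r\ge1}\frac{A_r-l\sigma(r)}{rq^r}.$$
Here $A_1=l$ and $A_2-3l=N(N-2)(N-7)/3$. For $r\ge3$ and $N\ge8$,
$$A_r\ge(N-2)^r\ge\binom N2\binom{r+1}2\ge l\sigma(r).$$
So the sum is at least its term with $r=2$. ∎

**Remark 13.** For $l\ge28$ and every field, there are thus networks whose success probability is smaller than $(1-a)^{l(|J|+1)}$ by a factor exponential in $|J|$. Hence $1-la_w$ cannot be replaced by $(1-a_w)^l$ in (1) or (2). For two sinks, in contrast, Remark 4, (3) and Theorem 11 give $\rho(2,q)=(1-a)^2$ exactly.

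The rate of the constructed networks grows with their size, so our lower bounds do not concern a fixed rate. Also, the term $c_lq^{-2}$ dominates the error in Theorem 1 only when $q$ is large compared with $l^{3/2}$. We do not know whether it is the leading correction for all $q\ge24l$.

## References

[1] R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[2] S.-Y. R. Li, R. W. Yeung and N. Cai, "Linear network coding," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[3] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, vol. 11, 2003.

[4] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[5] O. Geil, R. Matsumoto and C. Thomsen, "On field size and success probability in network coding," arXiv:0806.4510.

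[6] H. Balli, X. Yan and Z. Zhang, "On randomized linear network codes and their error correction capabilities," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[7] X. Guang and F.-W. Fu, "The failure probability of random linear network coding for networks," arXiv:1302.4147.

[8] K. Kaipa, "An asymptotic formula in $q$ for the number of $[n,k]$ $q$-ary MDS codes," arXiv:1311.0461.

[9] R. Appuswamy, M. Bazzani, S. Congero, J. Connelly, M. Ekaireb and K. Zeger, "Probability of super-regular matrices and MDS codes over finite fields," arXiv:2603.20983.

[10] J. Qiu, "The MDS probability of a random linear code at every rate," arXiv:2612.33565.

[11] D. Hunter, "An upper bound for the probability of a union," *J. Appl. Probab.*, vol. 13, 1976.

[12] N. J. A. Harvey, D. R. Karger and K. Murota, "Deterministic network coding by matrix completion," in *Proc. SODA*, 2005.

[13] A. Rasala Lehman and E. Lehman, "Complexity classification of network information flow problems," in *Proc. SODA*, 2004.

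[14] H. Schneider, "The concepts of irreducibility and full indecomposability of a matrix in the works of Frobenius, König and Markov," *Linear Algebra Appl.*, vol. 18, 1977.
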